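# How Much Does Feedback Help in Active Inference for U-Statistics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference estimates a U-statistic from a few chosen labels. Current methods fix a sampling design, possibly after a pilot, and report a reweighted U-statistic. We compare this approach with all fully sequential labeling procedures, in finite samples and in the worst case over labels from a fixed finite set. The comparison changes sharply between orders two and three. For every pairwise kernel, degenerate or not, suppose some sequential procedure attains error $\varepsilon$ with $b$ labels. Then a reweighted U-statistic attains error $O(\varepsilon)$ from a single batch of $O(b^{3/2}\log^7 n)$ labels, where $n$ is the pool size. The exponent $3/2$ is optimal. Two semidefinite programs give an explicit design with $O(b^2\log^7 n)$ labels. At order three, no fixed number of rounds suffices: for every $D$, some U-statistic can be estimated with $O(\log n)$ labels in $D+1$ rounds but requires $n^{\Omega(1/D)}$ labels in $D$ rounds.

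## 1 Introduction

Many statistical targets are averages of a kernel over tuples of observations (Hoeffding, 1948). Given covariates $X_1,\dots,X_n$ and labels $y=(y_1,\dots,y_n)$, the U-statistic of order $r$ with symmetric kernel $h$ is

$$U(y)=\binom nr^{-1}\sum_{i_1<\dots<i_r}h\big((X_{i_1},y_{i_1}),\dots,(X_{i_r},y_{i_r})\big).\tag{1}$$

Rank correlations, ranking risks, kernel two-sample statistics and kernel calibration errors have this form. The last two are degenerate under their null hypotheses. Their summands largely cancel, so the precision of interest is far below the size of the kernel.

When labels are expensive, $U(y)$ must be estimated from a few of them. Wang, Huo, Peng and Zou (2026) sample labels independently and use an augmented inverse probability weighted (AIPW) U-statistic. They optimize the sampling probabilities through the first-order Hoeffding projection, and leave the degenerate regime and finite-sample guarantees open.

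Their analysis fixes the form of the procedure in advance. A general procedure could correlate its queries, choose each one after seeing all earlier answers, and use any estimator. We ask how many labels this freedom can save for a given kernel and pool. For means it saves only a constant factor in the worst case over labels (see Lemma A.1). For higher orders we prove the following.

- **One round is polynomially competitive for every pairwise kernel.** Any sequential procedure with $b$ labels is matched, up to a constant factor in error, by a reweighted U-statistic on $\tilde O(b^{3/2})$ labels chosen in advance (Theorem 2.4). No boundedness, smoothness or non-degeneracy is assumed.
- **The label complexity can be computed up to a square.** Two semidefinite programs produce a design with $\tilde O(b^2)$ labels, and thereby a lower bound for all sequential procedures (Theorem 2.5).
- **The exponent $3/2$ is exact** for reweighted U-statistics, whatever the design and the weights (Theorem 2.6).
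- **At order three, each additional round can save exponentially many labels** (Theorem 3.1). Thus neither a pilot stage nor any fixed number of stages is universally adequate.

### 1.1 Related works

**U-statistics.** Incomplete U-statistics subsample tuples (Blom, 1976). Davy, Clémençon and Laclau (2026) show that sampling pairs improves on sampling units for Horvitz–Thompson estimation under a budget on pairs. Kim, Wasserman, Balakrishnan and Neykov (2024) prove minimax bounds for semi-supervised U-statistics, where the labeled set is given. Minimax survey theory treats population totals (Cheng and Li, 1983; Aronow and Lopatto, 2026). We use the same worst-case criterion for nonlinear targets, and allow biased and sequential competitors.

**Active inference.** Zrnic and Candès (2024) introduced active inference for M-estimation. Ma and Candès (2026) tailor the policy to the estimand, and Wang et al. (2026) treat U-statistics. These works optimize the variance of a specified estimator under a data distribution. We bound what is lost by specifying the estimator and the number of rounds.

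**Query complexity.** Bounded quadratic forms have been studied through the Forrelation problem (Aaronson and Ambainis, 2018; Raz and Tal, 2019; Bansal and Sinha, 2021). Bogdanov, Cheung, Dinesh and Lui (2023) and Amidi (2026) compare adaptive and nonadaptive queries in that setting. Their bounds concern particular matrices, or the hardest problem of a given size. Theorem 2.4 compares the two modes for each matrix separately. We take the use of Gaussian covariance perturbations from this literature; see also Castro, Lugosi and Savalle (2014) on adaptive detection of correlations. Canonne and Gur (2018) prove a round hierarchy for property testing. Theorem 3.1 gives one for estimating polynomials of degree three.

## 2 Active Inference for Pairwise U-statistics

### 2.1 Labeling procedures and reweighted U-statistics

Fix $n\ge3$, the covariates and the kernel. Labels take values in $\{0,\dots,q-1\}$. If the covariates are distinct, the statistics (1) are exactly the sums of functions of at most $r$ labels.

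A *procedure with budget $b$* reads at most $b$ labels, chosen using its own randomness and the earlier answers, and outputs a number $T$. It has *accuracy $\varepsilon$* if

$$\max_y\ \mathbb E\{T-U(y)\}^2\le\varepsilon^2 .$$

It has *$D$ rounds* if it reads $D$ batches, each chosen using only the answers to earlier batches.

A *reweighted U-statistic* draws a set $S$ and a function $g$ before seeing any label, and outputs $g(y_S)$, where $g$ is a sum of functions of at most two labels. This class contains the pairwise IPW, AIPW, Hájek-normalized and incomplete U-statistics, under any design and predictor fixed in advance.

Let $n_{\rm seq}(\varepsilon)$, $n_D(\varepsilon)$ and $n_{\rm rw}(\varepsilon)$ be the least budgets giving accuracy $\varepsilon$ for arbitrary procedures, $D$-round procedures and reweighted U-statistics. Then $n_{\rm seq}\le n_D\le n_1\le n_{\rm rw}$.

**Example 2.1 (Independent sampling is not enough).** Let $U=(2/n)\sum_{i\le n/2}y_{2i-1}y_{2i}$ with labels $\pm1$. Sampling matched pairs gives accuracy $1/2$ with eight labels. Now sample units independently, with fixed probabilities summing to $B$. At least three quarters of the pairs have total probability at most $8B/n$. The chance that any of these pairs is fully labeled is at most $8B^2/n$. Give these pairs uniformly random labels subject to a common random product. The product stays hidden unless a whole pair is labeled, so accuracy $1/2$ requires $B=\Omega(\sqrt n)$.

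### 2.2 Sampling designs for pairwise U-statistics

Let $r=2$. Rename the labels of each unit so that $0$ is its predicted label, if a predictor is available. For $k=(i,\alpha)$ with $1\le\alpha<q$, put $x_k=\mathbb I\{y_i=\alpha\}$. There are $N=n(q-1)$ such coordinates, and

$$U(y)=f(x)=f(0)+a^\top x+x^\top Ax .$$

Here $f(0)$ is the plug-in statistic, and $A$ is symmetric with $A_{kl}=0$ whenever $k$ and $l$ belong to the same unit.

Write $G=[a,\,2A]$, so that $\nabla f(x)=G\binom1x$, and let $\ell=\log(3N)$. The letter $C$ always denotes a correlation matrix of the appropriate size. The constants $K,K_1,K_2$, and those hidden in $\lesssim$, depend only on $q$. Fix $\varepsilon>0$ and set $b=\max\{1,n_{\rm seq}(\varepsilon)\}$.

The first result shows that one sampling rule controls the first-order variance for all label vectors at once.

**Proposition 2.2 (A first-order rule without a pilot).** *There is $\pi\in[1/N,1]^N$ with $\sum_k\pi_k\lesssim b\ell$ and*

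$$\max_C\ \sum_k(1/\pi_k-1)(GCG^\top)_{kk}\le K_1\varepsilon^2.\tag{2}$$

Given a rule satisfying (2), let $H=\{k:\pi_k>1/2\}$ and let $L$ be its complement. For $v$ with entries in $[-1,1]$, the matrix $vv^\top$ is dominated by a correlation matrix. Hence

$$\sum_{k\in L}\{\partial_kf(x)\}^2/\pi_k\le2K_1\varepsilon^2\qquad\text{for all }x\in[-1,1]^N.\tag{3}$$

Let $x_H$ and $x_L$ be the restrictions of $x$, and $A_L$ the restriction of $A$ to $L\times L$, all padded with zeros. Then

$$f(x)=f(x_H)+\nabla f(x_H)^\top x_L+x^\top A_Lx.\tag{4}$$

The last term is the difficult one. We measure its bias with the norm

$$\|W\|_*=\max\{\langle W,B\rangle:\ -C\preceq B\preceq C\text{ for some }C\},$$

which satisfies $|x^\top Wx|\le\|W\|_*$ on $[-1,1]^N$. Let $m=2(\lceil3\sum_k\pi_k\rceil+qb)$. Let $\mathcal M$ be the set of symmetric matrices supported on $S\times S$ for some $S\subseteq L$ with $|S|\le m$.

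**Proposition 2.3 (Block representation).** *For any $\pi\in[1/N,1]^N$ satisfying (2), there is a finitely supported random matrix $M\in\mathcal M$ with*

$$\|A_L-\mathbb EM\|_*\le K_2\varepsilon,\qquad \max_C\ \mathbb E\operatorname{tr}\{M(I+C)M\}\le K_2\varepsilon^2\ell^5 .$$

Thus the existence of an accurate sequential procedure forces the kernel to be nearly an average of small blocks of small norm. Algorithm 1 samples many blocks and reads about $\sqrt m$ coordinates of each.

> **Algorithm 1 (One-round active U-statistic).** All indices are drawn before any label is read. If $L$ is empty, set $T_1=T_2=0$.
>
> 1. Take $\pi$ from Proposition 2.2 and select every coordinate in $H$.
> 2. Draw $\lceil\sum_k\pi_k\rceil$ independent coordinates from $L$ with probabilities $p_k\propto\pi_k$. Let $T_1$ be the average of $\partial_kf(x_H)x_k/p_k$ over these draws.
> 3. Draw $M$ from Proposition 2.3, with a nonempty supporting set $S$. Draw $s=\lceil\sqrt m\rceil$ independent uniform coordinates $k_1,\dots,k_s$ from $S$, and put $\tilde x=(|S|/s)\sum_jx_{k_j}e_{k_j}$. Form $\tilde x'$ from $s$ further draws.
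> 4. Let $T_2$ be the average of $\tilde x^\top M\tilde x'$ over $\lceil m\ell^5\rceil$ independent repetitions of Step 3.
> 5. Output $\widehat U=f(x_H)+T_1+T_2$.

**Theorem 2.4 (One round against all sequential procedures).** *For every U-statistic of order two and every $\varepsilon>0$, Algorithm 1 has accuracy $K\varepsilon$ and uses at most $Kb^{3/2}\log^7n$ labels. In particular,*

$$n_{\rm rw}(K\varepsilon)\le K\max\{1,n_{\rm seq}(\varepsilon)\}^{3/2}\log^7n .$$

Like the AIPW statistic, $\widehat U$ is the plug-in value plus a correction that vanishes when the predictions are right. By Markov's inequality, $\widehat U\pm K\varepsilon/\sqrt\alpha$ covers $U(y)$ with probability at least $1-\alpha$, for every $n$ and $y$.

Some dependence on $q$ is necessary. With $q=n+1$, the statistic $\sum_{j\ge2}\mathbb I\{y_1=j,\ y_j=1\}$ is computed from two sequential labels, while one round needs $\Omega(n)$ labels for accuracy $1/4$.

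### 2.3 A computable design and optimality of the exponent

Proposition 2.3 does not give an efficient way to find the blocks. Sampling single pairs avoids this difficulty. Consider the programs

$$\text{(P1)}\quad\min_{\pi\in[1/N,1]^N}\sum_k\pi_k\ \text{ subject to (2)},$$

$$\text{(P2)}\quad\min_{A'}\|A'\|_1\ \text{ subject to }\|A_L-A'\|_*\le K_2\varepsilon .$$

Here $A'$ is symmetric, $\|A'\|_1=\sum_{k,l}|A'_{kl}|$, and $L$ comes from the solution of (P1). Neither program involves $b$.

**Theorem 2.5 (A design from semidefinite programming).** *Both programs are semidefinite programs of size polynomial in $N$. In Algorithm 1, use the solution of (P1). Replace $T_2$ by the average of $\|A'\|_1\operatorname{sign}(A'_{kl})x_kx_l$ over $\lceil\|A'\|_1^2/\varepsilon^2\rceil$ independent pairs drawn with probabilities proportional to $|A'_{kl}|$, or by $0$ if $A'=0$. The resulting estimator has accuracy $K\varepsilon$, and its budget $\widehat n$ satisfies*

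$$n_{\rm seq}(K\varepsilon)\le\widehat n\le K\max\{1,n_{\rm seq}(\varepsilon)\}^2\log^7n .$$

**Theorem 2.6 (The exponent $3/2$ is optimal).** *For every power of two $Q\ge4$, there is a U-statistic of order two with binary labels and $\log n\lesssim\log^2Q$ such that*

$$n_{\rm seq}(\varepsilon)\le n_1(\varepsilon)\lesssim\varepsilon^{-2}Q\log^5Q\quad(0<\varepsilon\le1),\qquad n_{\rm rw}(1/20)\gtrsim Q^{3/2}/\log Q .$$

*The lower bound also holds for the expected number of labels.*

Taking $\varepsilon=1/(20K)$ shows that Theorem 2.4 fails for every smaller exponent, whatever the constant and the power of $\log n$.

## 3 Active Inference for Higher-Order U-statistics

Theorem 2.4 has no analogue at order three, even with arbitrary estimators and any fixed number of rounds.

**Theorem 3.1 (Round hierarchy at order three).** *For every $D\ge1$ and every power of two $Q\ge2$, there is a U-statistic of order three on $n=3Q^{2D+1}$ binary labels, with $|U|\le1$, such that*

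$$n_{D+1}(\varepsilon)\le K_{D,\varepsilon}\log n\quad(0<\varepsilon<1),\qquad n_D(1/2)>\frac{(n/3)^{1/(4D+2)}}{2D}.$$

*The constant $K_{D,\varepsilon}$ depends only on $D$ and $\varepsilon$.*

A statistic of order three also has every order $r$ with $3\le r\le n$, so the conclusion extends to those orders.

The construction multiplies the coefficients of three label tables in an orthonormal basis. By Parseval's identity, only large coefficients contribute appreciably to a sum of triple products. The basis is chosen so that locating a large coefficient takes $D$ rounds and using it takes one more. This mechanism is absent at order two, where many small coefficients can carry the whole sum.

## 4 Discussion

Our guarantees concern the error relative to the fully labeled statistic, in the worst case over labels. They do not identify the best constant under a favorable data distribution, and we have not optimized constants or logarithms.

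Three questions remain open. First, the efficient procedure in Theorem 2.6 uses one round and a nonlinear estimator. For arbitrary one-round estimators at order two, our results only place the best exponent in $[1,3/2]$. Second, we do not know whether the exponent $3/2$ is attainable in polynomial time. Third, an extension to continuous labels will need conditions on the kernel.

## A Technical proofs

### A.1 Standard tools

We write $\circ$ for the entrywise product. Besides the Hoeffding, Efron–Stein and Paley–Zygmund inequalities, we use the following facts.

- **(T1)** The minimax mean squared error for a Bernoulli mean from $b$ trials is $1/\{4(1+\sqrt b)^2\}$ (Hodges and Lehmann, 1950).
- **(T2)** Changing the signs of a fixed set of martingale differences is an isometry of $L^2$. It has norm at most $p-1$ on $L^p$ for $p\ge2$ (Burkholder, 1984).
- **(T3)** For a convex–concave function on a product of convex sets, infimum and supremum commute if one set is compact and the function is continuous in that variable (Fan, 1953).
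- **(T4)** Let $Z\sim\mathcal N(0,\Sigma)$ and let $\varphi$ be smooth with bounded derivatives. Then
$$\|\Sigma^{1/2}\mathbb E\nabla\varphi\|_2^2\le\operatorname{Var}\varphi(Z)\le\mathbb E[\nabla\varphi^\top\Sigma\nabla\varphi].$$
The derivative of $\mathbb E\varphi(Z)$ in the covariance direction $B$ is $\frac12\langle\mathbb E\nabla^2\varphi,B\rangle$. Two centered jointly Gaussian variables with correlation $\rho$ are both positive with probability $1/4+c_0\arcsin\rho$, for an absolute constant $c_0>0$.
- **(T5)** Place independent uniform signs on a pattern with $Q$ entries in each row and column of an $n\times n$ matrix $W$, with zeros elsewhere. Then $\mathbb E\|W\|_{\rm op}\le\sqrt{2Q\log(2n)}$ (Tropp, 2015, Theorem 4.1.1).

### A.2 Useful lemmas

**Lemma A.1 (Linear statistics).** *Suppose $\sum_ic_is_i$, for $s\in\{0,1\}^J$, can be estimated with budget $b\ge1$ and accuracy $\varepsilon$. Then the sum $W_0$ of all but the $b$ largest $|c_i|$ is at most $4\sqrt b\,\varepsilon$. Consequently $\sum_i\min\{|c_i|,\varepsilon/\sqrt b\}\le5\sqrt b\,\varepsilon$.*

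*Proof.* By flipping bits, assume $c_i\ge0$. Assume also that $W_0>0$ and that exactly $b$ distinct bits are read. Let the bits be independent Bernoulli($p$), so the answers are $b$ independent trials.

Given the answers and the internal randomness, the target has mean $R+pW$. Here $R$ is the observed part of the sum and $W\ge W_0$ is the total unread weight. By Jensen's inequality, $(T-R)/W$ estimates $p$ with mean squared error at most $\varepsilon^2/W_0^2$, for every $p$. Then (T1) gives $W_0\le2(1+\sqrt b)\varepsilon$. ∎

Reading the $b$ largest terms and importance sampling $b$ of the others gives accuracy $4\varepsilon$. Applied to each nonzero label value, this proves the claim about means in the introduction.

**Lemma A.2 (Adaptive Fisher information).** *Let $\Sigma\succeq I$ have dimension at most $N$ and diagonal entries at most $2$, and let $B$ be symmetric. A deterministic adaptive rule reads $d$ distinct coordinates of $Z\sim\mathcal N(0,\Sigma+\lambda B)$. Let $\Xi$ be the score of its transcript at $\lambda=0$. Then $\mathbb E\,\Xi^2\lesssim\ell^5J^*$, where*

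$$J^*=\max_{|S|\le2d}J(S),\qquad J(S)=\|\Sigma_{SS}^{-1/2}B_{SS}\Sigma_{SS}^{-1/2}\|_F^2 .$$

*Proof.* If $J^*=0$, the score vanishes, so assume $J^*>0$.

*Step 1: notation.* Put $\|u\|_S^2=u_S^\top\Sigma_{SS}^{-1}u_S$, and write $\|u\|_{\rm all}$ when $S$ is the whole index set. The map $P_Su=\Sigma_{\cdot S}\Sigma_{SS}^{-1}u_S$ is the orthogonal projection, for $\|\cdot\|_{\rm all}$, onto the span of the columns of $\Sigma$ indexed by $S$. Hence $\|u\|_S=\|P_Su\|_{\rm all}$ increases with $S$. Also $\|u\|_S\le\|u_S\|_2$, and $(I-P_S)u$ vanishes on $S$. For $j\notin S$, the Schur complement formula gives

$$\|u\|_{S\cup\{j\}}^2-\|u\|_S^2=\frac{\{(I-P_S)u\}_j^2}{\operatorname{Var}(Z_j\mid Z_S)}\ge\tfrac12\{(I-P_S)u\}_j^2.\tag{5}$$

Let $S_t$ be the first $t$ coordinates read. Let $g_t=v_t^\top Z$, with $v_t$ supported on $S_t$, be the standardized residual of the $t$-th answer given the earlier ones. The $g_t$ are independent standard normals, and $v_t$ is a function of $g_1,\dots,g_{t-1}$. The $v_t$ are $\Sigma$-orthonormal, so $\|u\|_{S_t}^2=\sum_{s\le t}(v_s^\top u)^2$. Extending them to a $\Sigma$-orthonormal basis of the vectors supported on $S$ shows that

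$$\sum_{s\le d}\|Bv_s\|_S^2\le J(S)\qquad\text{for }S\supseteq S_d.\tag{6}$$

The transcript density is the Gaussian density of $Z_{S_d}$, evaluated at the realized set and answers. Differentiating its logarithm gives

$$\Xi=\tfrac12\sum_t(v_t^\top Bv_t)(g_t^2-1)+\sum_{s<t}(v_t^\top Bv_s)g_sg_t .$$

The first sum is a martingale with second moment at most $J^*/2$.

Each pair $s<t$ lies in a unique product $\mathcal I\times\mathcal I'$, where $\mathcal I$ and $\mathcal I'$ are the left and right halves of a dyadic interval, truncated at $d$. There are $O(\ell)$ dyadic levels. Each level contributes a martingale with second moment

$$\sum_{\mathcal I}\mathbb E\sum_{t\in\mathcal I'}\Big(v_t^\top\sum_{s\in\mathcal I}Bv_sg_s\Big)^2.\tag{7}$$

By the triangle inequality in $L^2$, it suffices to bound (7) by $O(\ell^3J^*)$.

*Step 2: greedy regression.* Fix a level. For an interval $\mathcal I$, let $S^-$ be the set read before $\mathcal I$, and $S^+$ the set read by the end of $\mathcal I'$. Put

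$$f_s=(I-P_{S^-})Bv_s,\qquad w=\sum_{s\in\mathcal I}f_sg_s,\qquad F_{\mathcal I}(R)=\sum_{s\in\mathcal I}\|f_s\|^2_{S^-\cup R}.$$

Since $v_t^\top P_{S^-}=0$ for $t\in\mathcal I'$, the inner sum in (7) is at most $\|w\|_{S^+}^2$.

Let $\theta=J^*/d$. Starting from the empty set, keep adding the least index that increases $F_{\mathcal I}$ by more than $\theta$. Call the final set $R_{\mathcal I}$.

We have $\|f_s\|_{S^-\cup R}\le\|Bv_s\|_{S^-\cup R}$. By (6), any sets $R'_{\mathcal I}$ of total size at most $d$ therefore satisfy $\sum_{\mathcal I}F_{\mathcal I}(R'_{\mathcal I})\le J^*$. Any $d$ initial greedy steps would gain more than $J^*$, so fewer than $d$ steps occur across the level. Thus, on every run,

$$\sum_{\mathcal I}F_{\mathcal I}(R_{\mathcal I})\le J^*.\tag{8}$$

With $P=P_{S^-\cup R_{\mathcal I}}$, the stopping rule and (5) give

$$\sum_{s\in\mathcal I}\{(I-P)f_s\}_j^2\le2\theta\qquad\text{for every }j.\tag{9}$$

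*Step 3: decoupling.* The projection $P$ depends on the variables $g_s$, $s\in\mathcal I$. We handle this dependence with the device of Garling (1986). Condition on the history before $\mathcal I$. Take fresh standard normals $g'_s$ and put $w'=\sum_{s\in\mathcal I}f_sg'_s$.

The variables $\alpha_s=(g_s'+g_s)/2$ and $\beta_s=(g'_s-g_s)/2$ are independent. Reveal them in increasing order of $s$, with $\alpha_s$ before $\beta_s$. Let $\mathcal T$ change the sign of the martingale differences at the $\beta$-steps, acting on each coordinate. Since $f_s$ is known before $\alpha_s$ is revealed, $\mathcal Tw'=w$.

Write $w'=h+\zeta$ with $h=Pw'$. Given $(g_s)$, both parts are centered Gaussian. By (T2),

$$\mathbb E\|\mathcal Th\|_{\rm all}^2=\mathbb E\|h\|_{\rm all}^2=\mathbb EF_{\mathcal I}(R_{\mathcal I}).$$

By (9), $\|\zeta_j\|_{L^p}\le\sqrt{2p\theta}$. Using (T2) with $p=\ell$,

$$\mathbb E\max_j(\mathcal T\zeta_j)^2\le2N^{2/p}p^3\theta\lesssim\ell^3\theta .$$

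The vector $\mathcal T\zeta$ vanishes on $S^-$, and $|S^+\setminus S^-|\le2|\mathcal I|$. Therefore

$$\mathbb E\|w\|_{S^+}^2\le2\,\mathbb E\|\mathcal Th\|_{\rm all}^2+4|\mathcal I|\,\mathbb E\max_j(\mathcal T\zeta_j)^2\lesssim\mathbb EF_{\mathcal I}(R_{\mathcal I})+|\mathcal I|\ell^3\theta .$$

Remove the conditioning, sum over $\mathcal I$, and use (8). ∎

For the next lemma, work in the setting of Proposition 2.3, with matrices indexed by $L$. Put $\kappa=\ell^{-5}$ and $\|M\|_C^2=\operatorname{tr}\{M(I+C)M\}$. Call a symmetric matrix $B$ with zero diagonal *hidden* if some correlation matrix $C$, its *witness*, satisfies

$$-C\preceq B\preceq C,\qquad\langle M,B\rangle^2\le\kappa\|M\|_C^2\quad\text{for all }M\in\mathcal M .$$

The hidden matrices form a compact set that contains $0$ and is closed under negation.

**Lemma A.3 (Hidden directions have little effect).** *We have $\Lambda:=\max\{\langle A_L,B\rangle:B\text{ hidden}\}\lesssim\varepsilon$.*

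*Proof.* Let $B$ attain the maximum, with witness $C$. Let $T$ be a procedure with budget $b$ and accuracy $\varepsilon$.

*Step 1: entrywise products.* Let $\Psi$ be a correlation matrix, $g\sim\mathcal N(0,\Psi)$ and $D_g=\operatorname{diag}(g)$. For $M\in\mathcal M$ we have $\langle M,B\circ\Psi\rangle=\mathbb E\langle D_gMD_g,B\rangle$. Hence

$$\langle M,B\circ\Psi\rangle^2\le\kappa\sum_k\mathbb E\big[g_k^2\{MD_g(I+C)D_gM\}_{kk}\big]\le3\kappa\|M\|^2_{C\circ\Psi}.$$

The last step holds because the diagonal entry is a sum of squares of linear forms $\lambda(g)$, and $\mathbb E[g_k^2\lambda(g)^2]\le3\mathbb E\lambda(g)^2$. By the Schur product theorem, $(B\circ\Psi)/\sqrt3$ is hidden with witness $C\circ\Psi$. So

$$|\langle A_L,B\circ\Psi\rangle|\le\sqrt3\,\Lambda.\tag{10}$$

*Step 2: a path of label distributions.* For $t\in[0,1/2]$, let $\Gamma=C+tB$ and $Z\sim\mathcal N(0,I+\Gamma)$. Note that $\Gamma$ is a correlation matrix with $\Gamma\succeq C/2$. Let $\psi$ be the distribution function of $\mathcal N(0,2)$.

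Given $Z$, draw labels $Y_i$ independently. Unit $i$ takes label $\alpha$ with probability $\psi(Z_{i\alpha})/q$ for each $(i,\alpha)\in L$, and label $0$ otherwise. Then

$$\bar U(Z):=\mathbb E[U(Y)\mid Z]=f(\psi(Z)/q),$$

with the coordinates in $H$ set to zero. We have $\mathbb E\psi(Z_k)=1/2$. For $k\ne l$, (T4) gives $\mathbb E\psi(Z_k)\psi(Z_l)=1/4+c_0\arcsin(\Gamma_{kl}/4)$.

The series of $(1-z^2/16)^{-1/2}-1$ has nonnegative coefficients with sum $\eta<0.04$. By the Schur product theorem, applying this function entrywise to $\Gamma$ gives $\eta\Psi$ for a correlation matrix $\Psi$. By (10),

$$\frac{d}{dt}\mathbb E_t\bar U=\frac{c_0}{4q^2}\big(\Lambda+\eta\langle A_L,B\circ\Psi\rangle\big)\ge\frac{c_0}{8q^2}\Lambda .$$

This way of absorbing the nonlinear terms comes from proofs of Grothendieck's inequality; see Alon and Naor (2006).

Run $T$ on $Y$. Then $|\mathbb E_tT-\mathbb E_t\bar U|\le\varepsilon$ for every $t$. By the mean value theorem, at some $t\in(0,1/2)$,

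$$\frac{d}{dt}\mathbb E_tT\ge\frac{c_0}{8q^2}\Lambda-4\varepsilon.\tag{11}$$

Fix this $t$ and put $\Sigma=I+\Gamma$. Then $\Sigma\succeq I$, $\Sigma\succeq(I+C)/2$ and $\Sigma_{kk}=2$. It remains to show that the left side of (11) is $O(\varepsilon)$.

*Step 3: a control variate.* Resampling $Y_i$ changes $U$ by a difference of two terms, each equal to zero or to $\partial_kf$ for a coordinate $k\in L$ of unit $i$. The Efron–Stein inequality and (3) give $\operatorname{Var}(U(Y)\mid Z)\lesssim\varepsilon^2$. Hence $\mathbb E(T-\bar U)^2\lesssim\varepsilon^2$.

Let $\gamma=\nabla\bar U(Z)$. By (3), $\sum_k\gamma_k^2/\pi_k\lesssim\varepsilon^2$ for every $Z$. For $R\subseteq L$, let $\Sigma^R=\operatorname{Cov}(Z\mid Z_R)$. Then

$$\gamma^\top\Sigma^R\gamma=\min_{\operatorname{supp}c\subseteq R}(\gamma-c)^\top\Sigma(\gamma-c),$$

with minimizer $c=P_R^\top\gamma$, where $P_R$ is as in Lemma A.2.

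Include each $k$ in $R$ independently with probability $\pi_k$, and try $c_k=\gamma_k\mathbb I\{k\in R\}/\pi_k$. The average of the minimum over $R$ is then at most $2\sum_k\gamma_k^2/\pi_k$. By Markov's inequality we can fix $R$ with

$$|R|\le3\sum_k\pi_k,\qquad\mathbb E[\gamma^\top\Sigma^R\gamma]\lesssim\varepsilon^2 .$$

Define $V(Z_R)=\mathbb E[\bar U\mid Z_R]$ at the chosen $t$, and keep this function fixed as $t$ varies. Applying (T4) conditionally on $Z_R$ gives $\mathbb E(\bar U-V)^2\lesssim\varepsilon^2$. Therefore

$$\mathbb E(T-V)^2\lesssim\varepsilon^2.\tag{12}$$

Next, $\nabla V=\mathbb E[P_R^\top\gamma\mid Z_R]$. Since $\Sigma\succeq I$, we have $\|P_R^\top\gamma\|_2\le\|\gamma\|_2+(\gamma^\top\Sigma^R\gamma)^{1/2}$, so $\mathbb E\|\nabla V\|_2^2\lesssim\varepsilon^2$.

The matrix $M_0=\mathbb E\nabla^2V$ belongs to $\mathcal M$. Applying (T4) to each $\partial_kV$ gives

$$\|M_0\|_C^2\le2\operatorname{tr}(M_0\Sigma M_0)\le2\,\mathbb E\|\nabla V\|_2^2\lesssim\varepsilon^2 .$$

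Since $B$ is hidden,

$$\Big|\frac d{dt}\mathbb E_tV\Big|=\tfrac12|\langle M_0,B\rangle|\lesssim\varepsilon.\tag{13}$$

*Step 4: the adaptive part.* Condition on the internal randomness of $T$ and on the uniform variables used to draw the labels from $Z$. Then $T-V$ is computed by adaptively reading at most $|R|+qb\le m/2$ coordinates of $Z$. Pad the rule so that it reads exactly $\min\{m/2,|L|\}$ coordinates.

For $|S|\le m$, maximizing over nonzero symmetric $M$ supported on $S\times S$ gives

$$J(S)=\max_M\frac{\langle M,B\rangle^2}{\operatorname{tr}(M\Sigma M\Sigma)}\le\max_M\frac{2\langle M,B\rangle^2}{\|M\|_C^2}\le2\kappa .$$

Lemma A.2 gives $\mathbb E\,\Xi^2\lesssim1$. By (12) and Cauchy–Schwarz,

$$\Big|\frac d{dt}\mathbb E_t(T-V)\Big|=|\mathbb E[(T-V)\Xi]|\lesssim\varepsilon .$$

Together with (11) and (13), this proves the lemma. ∎

### A.3 Proof of Proposition 2.2

Let $\tau=\varepsilon/\sqrt b$, $\delta=1/(2\sqrt\ell)$ and $\rho(v)=\sum_k\min\{|v_k|/\tau,1\}$. The function $\rho$ is subadditive, and $\rho(\lambda v)\le\lambda\rho(v)$ for $\lambda\ge1$. Let $A^{\alpha\beta}$ be the $n\times n$ block of $A$ for nonzero labels $\alpha,\beta$, and $a^\alpha$ the corresponding part of $a$.

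*Step 1: linear restrictions.* Take $J\subseteq[n]$ and $s\in\{\pm1\}^n$. Restrict the labels in $J$ to $\{0,\alpha\}$. Outside $J$, consider two assignments. The first puts $\beta$ where $s_j=1$, the second puts $\beta$ where $s_j=-1$, and both put $0$ elsewhere.

The difference of the two resulting values of $U$ is affine in $(x_{i\alpha})_{i\in J}$, with coefficients $2v_i$, where

$$v_i=\mathbb I\{i\in J\}\sum_{j\notin J}A^{\alpha\beta}_{ij}s_j .$$

This difference can be estimated with budget $2b$ and accuracy $2\varepsilon$. Lemma A.1 gives $\rho(v)\lesssim b$.

*Step 2: from signs to correlation matrices.* Let $g\sim\mathcal N(0,C)$ for an $n\times n$ correlation matrix $C$, and let $\sigma_i^2=\operatorname{Var}\{(A^{\alpha\beta}g)_i\}$. The event $\mathcal E=\{\delta\|g\|_\infty\le1\}$ has probability at least $0.9$. On $\mathcal E$, draw independent signs $s_j$ with means $\delta g_j$; otherwise choose them arbitrarily. Draw $J$ uniformly.

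Fix $i$. With probability at least $1/5$, both $\mathcal E$ and $|(A^{\alpha\beta}g)_i|\ge\sigma_i$ hold. Condition on such a $g$ and on $i\in J$. The variables $\mathbb I\{j\notin J\}s_j$, $j\ne i$, are independent and bounded by one, with means $\delta g_j/2$ and variances at least $1/4$. Since $A^{\alpha\beta}_{ii}=0$, we get $\mathbb Ev_i^2\ge\delta^2\sigma_i^2/4$ and $\mathbb Ev_i^4\lesssim(\mathbb Ev_i^2)^2$.

By Paley–Zygmund, $|v_i|\ge\delta\sigma_i/4$ with probability bounded below by an absolute constant. Summing over $i$,

$$\rho(\delta\sigma)\lesssim\mathbb E\rho(v)\lesssim b.\tag{14}$$

*Step 3: the linear coefficient.* Restrict all labels to $\{0,\alpha\}$, and subtract from $U$ its value with $0$ and $\alpha$ interchanged. The result is affine, with coefficients $2(a^\alpha+A^{\alpha\alpha}\mathbf 1)$. Lemma A.1, together with (14) for $C=\mathbf 1\mathbf 1^\top$, gives $\rho(\delta a^\alpha)\lesssim b$.

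*Step 4: the rule.* Now let $C$ have size $N+1$ and put $\sigma_k=(GCG^\top)_{kk}^{1/2}$. The triangle inequality over the blocks of $G$ gives $\rho(\delta\sigma)\lesssim b$. Set

$$\pi_k=\min\big\{1,\max\{\sigma_k/(\delta\tau),1/N\}\big\}.$$

Then $\sum_k\pi_k\le1+\delta^{-2}\rho(\delta\sigma)\lesssim b\ell$. Also

$$\sum_{k:\pi_k<1}\sigma_k^2/\pi_k\le\tau^2\rho(\delta\sigma)\lesssim\varepsilon^2 .$$

So each $C$ has a suitable rule. The sum in (2) is convex in $\pi$ and linear in $C$, so (T3) gives one rule that works for every $C$. ∎

### A.4 Proof of Proposition 2.3

Consider the payoff

$$\langle A_L-\mathbb EM,B\rangle+\frac\kappa\varepsilon\,\mathbb E\|M\|_C^2 .$$

The minimizer chooses a finitely supported law on $\mathcal M$. The maximizer chooses a correlation matrix $C$, and a matrix $B$ with $-C'\preceq B\preceq C'$ for some correlation matrix $C'$. The maximizer's set is compact and convex, and the payoff is affine for each player.

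For a fixed law, the maximal payoff is $\|A_L-\mathbb EM\|_*+(\kappa/\varepsilon)\max_C\mathbb E\|M\|_C^2$, a sum of two nonnegative terms. By (T3), it therefore suffices to show that the minimal payoff against each $(B,C)$ is $O(\varepsilon)$.

Let $z\ge0$ be the least number such that $\langle M,B\rangle^2\le z^2\kappa\|M\|_C^2$ on $\mathcal M$. Optimizing over the scale of $M$, the minimal payoff is

$$\langle A_L,B\rangle-\varepsilon z^2/4 .$$

Let $B^0$ and $M^0$ denote $B$ and $M$ with their diagonals removed, and put $C''=(C+C'+I)/3$. Since $|B_{kk}|\le1$, we have $\pm B^0\preceq C'+I\preceq3C''$. Also $\|M-M^0\|_C^2=2\sum_kM_{kk}^2\le2\|M\|_C^2$, so

$$\langle M,B^0\rangle^2=\langle M^0,B\rangle^2\le6z^2\kappa\|M\|_C^2\le18z^2\kappa\|M\|_{C''}^2 .$$

Thus $B^0/\{5(1+z)\}$ is hidden. As $A_L$ has zero diagonal, $\langle A_L,B\rangle\le5\Lambda(1+z)$. The minimal payoff is therefore at most $5\Lambda+25\Lambda^2/\varepsilon$, which is $O(\varepsilon)$ by Lemma A.3. ∎

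### A.5 Proof of Theorem 2.4

The output of Algorithm 1 is a polynomial of degree at most two in the selected coordinates, with coefficients drawn in advance. It is therefore a reweighted U-statistic.

The first term of (4) is computed exactly. The statistic $T_1$ is unbiased for the second term, with variance $O(\varepsilon^2)$ by (3).

For the third term, condition on $M$. The vectors $\tilde x$ and $\tilde x'$ are independent with mean $x_S$, and $\mathbb E\tilde x\tilde x^\top\preceq x_Sx_S^\top+\sqrt m\,I$. So $\tilde x^\top M\tilde x'$ has conditional mean $x^\top Mx$. Its conditional second moment is at most

$$(x^\top Mx)^2+2\sqrt m\,\|Mx\|_2^2+m\|M\|_F^2\le3m\operatorname{tr}\{M(I+xx^\top)M\},$$

where we used $\|x_S\|_2^2\le m$. By Proposition 2.3, one repetition has bias at most $K_2\varepsilon$ and second moment $O(m\ell^5\varepsilon^2)$. Hence $T_2$ has mean squared error $O(\varepsilon^2)$.

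Since $m\lesssim b\ell$, the number of labels is at most

$$|H|+\Big\lceil\sum_k\pi_k\Big\rceil+2\lceil\sqrt m\rceil\lceil m\ell^5\rceil\lesssim b^{3/2}\ell^{13/2}.\qquad∎$$

### A.6 Proof of Theorem 2.5

Semidefinite duality gives

$$\max_C\langle W,C\rangle=\min\Big\{\sum_k\lambda_k:\ W\preceq\operatorname{diag}(\lambda)\Big\},$$

$$\|W\|_*=\min\Big\{\sum_k\lambda_k:\ W=W_+-W_-,\ W_\pm\succeq0,\ W_++W_-\preceq\operatorname{diag}(\lambda)\Big\}.$$

An auxiliary constraint $w_k\ge1/\pi_k$ is a $2\times2$ semidefinite constraint. So (P1) and (P2) have the stated form.

By Proposition 2.2, the solution of (P1) has $\sum_k\pi_k\lesssim b\ell$. By Proposition 2.3, $\mathbb EM$ is feasible for (P2), and

$$\|\mathbb EM\|_1\le m\,\mathbb E\|M\|_F\lesssim b\ell^{7/2}\varepsilon .$$

The design therefore draws $O(b^2\ell^7)$ pairs. The new $T_2$ has bias at most $K_2\varepsilon$ and variance at most $\varepsilon^2$. The other terms are handled as in A.5. The lower bound on $\widehat n$ holds because the estimator has accuracy $K\varepsilon$. ∎

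### A.7 Proof of Theorem 2.6

**Construction.** Let $\mathbb F$ be the field with $Q=2^J$ elements, and put $j=2J+1$. The units are the $n=Q^{2j}$ points of $\mathbb F^{2j}$, with labels $\pm1$.

Consider all lines in the directions $(1,k,\dots,k^{2j-1})$, $k\in\mathbb F$. Any set of at most $2j$ of these directions is linearly independent. There are $n$ such lines, each has $Q$ points, and each point lies on $Q$ of them. By (T5), we can sign the line–point incidence matrix $W$ so that $\|W\|_{\rm op}^2\le2Q\log(2n)$. Define

$$\mu_e=(Wy)_e/Q,\qquad U(y)=\frac Qn\sum_e\mu_e^2 .$$

Then $0\le U\le2\log(2n)\lesssim\log^2Q$.

**Upper bound.** We combine thresholding with multilevel Monte Carlo (Giles, 2008). Draw a uniform line $e$. For $0\le i\le J$, let $m_i$ be the average of $W_{ep}y_p$ over $2^i$ independent uniform points $p\in e$. Put

$$\delta_i=(4\cdot2^{-i}\log Q)^{1/2},\qquad z_i=m_i^2\,\mathbb I\{|m_i|\ge2\delta_i\}.$$

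Then $z_0=0$. Let $z_{J+1}=\mu_e^2$, obtained by reading the whole line.

By Hoeffding's inequality, $|m_i-\mu_e|\le\delta_i$ except with probability $2Q^{-2}$. On this event, $|\mu_e|\ge\delta_i$ if the threshold is passed, and $|\mu_e|\le3\delta_i$ if it is not. In both cases $|z_i-\mu_e^2|\le3\delta_i|\mu_e|$. Hence

$$\mathbb E(z_i-\mu_e^2)^2\le9\delta_i^2U/Q+2Q^{-2}\lesssim\log^3Q/(2^iQ).$$

Now $U=Q\sum_{i=0}^J\mathbb E(z_{i+1}-z_i)$. Estimate the $i$-th term from $tQ/2^i$ independent copies, at a cost of at most $3tQ$ labels. The sum is unbiased, with variance $O(\log^4Q/t)$. Taking an integer $t$ of order $\varepsilon^{-2}\log^4Q$ proves the upper bound.

**A sparsity property.** For a set $S$ of at most $Q^2$ points, let $t_e=|e\cap S|$. We claim that

$$\sum_e(t_e-1)_+\le2j|S|.\tag{15}$$

Suppose every point of a nonempty $S'\subseteq S$ lies on at least $2j$ lines containing another point of $S'$. From a fixed point, walk $j$ steps inside $S'$ in distinct directions. There are at least $(2j)!/j!$ possible direction sequences, hence at least $\binom{2j}j>Q^2$ direction sets. By linear independence, different direction sets lead to different endpoints. This is impossible.

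So we can delete the points of $S$ one at a time, lowering the left side of (15) by less than $2j$ each time. This proves (15).

**Lower bound.** In the labels $y\in\{\pm1\}^n$ we have $U=1+y^\top Ay$. Here $A_{pp'}=W_{ep}W_{ep'}/(nQ)$ for distinct points on a line $e$, and all other entries vanish. In particular $\|A\|_F^2\le1/n$.

Let $\mathbb P_*$ be the uniform law on labels. Under $\mathbb P_k$, give each line $e$ in direction $k$ an independent uniform sign $s_e$, and set $y_p=s_eW_{ep}$ for $p\in e$. All these laws have mean zero.

Let $B_k$ be the off-diagonal part of $\mathbb E_kyy^\top$. The matrices $B_k$ have entries in $\{0,\pm1\}$ and disjoint supports, and $\langle A,B_k\rangle=1-1/Q\ge3/4$.

Take a reweighted U-statistic with accuracy $1/20$ and expected sample size $\bar n$. By Markov's inequality, it has a realization $(S,g)$ with $|S|\le2\bar n$ whose error $\Delta=g-U$ satisfies

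$$\mathbb E_*\Delta^2+Q^{-1}\sum_k\mathbb E_k\Delta^2\le1/100 .$$

Write $g$ as an affine function plus $y^\top My$, with $M$ symmetric, zero on the diagonal and supported on $S\times S$. Since $\mathbb E_*\Delta^2\ge2\|M-A\|_F^2$, we have $\|M\|_F\le1$.

The numbers $\langle M-A,B_k\rangle=\mathbb E_k\Delta-\mathbb E_*\Delta$ have mean square at most $1/50$. So $\langle M,B_k\rangle\ge1/2$ for at least half of the directions. For at most a quarter of the directions does $M$ have squared Frobenius norm above $4/Q$ on the support of $B_k$. By Cauchy–Schwarz, at least $Q/4$ directions $k$ satisfy

$$\frac Q{16}\le\sum_{e\text{ in direction }k}t_e(t_e-1)\le2\Big(\sum_{e\text{ in direction }k}(t_e-1)_+\Big)^2 .$$

Thus $\sum_e(t_e-1)_+\ge Q^{3/2}/23$. By (15), either $|S|>Q^2$ or $|S|\ge Q^{3/2}/(46j)$. Hence $\bar n\gtrsim Q^{3/2}/\log Q$. ∎

### A.8 Proof of Theorem 3.1

**Construction.** Let $\mathbb F$ be the field with $Q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Write points of $\mathbb F^{2D+1}$ as $p=(u_1,v_1,\dots,u_D,v_D,z)$, and let $e$ be the unit vector in the last coordinate. The labels form three tables $y^1,y^2,y^3:\mathbb F^{2D+1}\to\{\pm1\}$.

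For $k\in\mathbb F^D$, set $k_0=0$. Let $d_j$ have $(u_j,v_j)=(1,k_{j-1})$ and all other coordinates zero. For $0\le j\le D$, define

$$V_j=\operatorname{span}(d_1,\dots,d_j),\qquad\chi_j(p)=\chi(k_1u_1+\dots+k_ju_j).$$

Let $c^a_j(p;k)$ be the average of $y^a\chi_j$ over $p+V_j$. The space $V_j$ depends only on $k_1,\dots,k_{j-1}$, and $c_j^a$ depends on $k$ only through $k_1,\dots,k_j$.

With $t$ uniform on $\mathbb F$,

$$c_j^a(p;k)=\mathbb E_t\big[c_{j-1}^a(p+td_j;k)\,\chi(k_j(u_j+t))\big].$$

Parseval's identity, followed by induction on $j$, gives

$$\sum_{k_j}c_j^a(p;k)^2=\mathbb E_t\,c_{j-1}^a(p+td_j;k)^2\le1,\qquad\sum_k\mathbb E_p\,c_D^a(p;k)^2=1.\tag{16}$$

Put $w(p;k)=c_D^2(p;k)\,c_D^3(p+k_De;k)$, where superscripts index the tables, and define

$$U=\sum_k\mathbb E_p\big[c_D^1(p;k)\,w(p;k)\big].$$

This is a cubic polynomial in the labels, hence a U-statistic of order three. By (16) and Cauchy–Schwarz, $\sum_k\mathbb E_p|w(p;k)|\le1$. Thus $|U|\le1$.

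**Upper bound.** We search for large coefficients by extending prefixes, in the manner of Goldreich and Levin (1989). Let $\delta=\varepsilon/8$ and $s=\lceil8\delta^{-2}\log(2DQ^{2D}/\delta)\rceil$. Draw a uniform point $p$, and start with the empty prefix.

In round $j\le D$, treat each retained prefix $(k_1,\dots,k_{j-1})$ as follows. Read $y^1$ at $s$ fresh uniform points of $p+V_j$. Estimate $c_j^1(p;k)$ for every $k_j$ by the sample average. Retain the extensions whose estimate has absolute value at least $\delta$. By Hoeffding's inequality, each estimate errs by more than $\delta/2$ with probability at most $\delta/(DQ^{2D})$.

In round $D+1$, read $y^1(p)$. For each retained $k$, also read $y^2$ and $y^3$ at independent uniform points of $p+V_D$ and $p+k_De+V_D$. This gives an unbiased estimate $\widehat w(k)\in\{\pm1\}$ of $w(p;k)$. Output

$$T_0=\sum_{k\text{ retained}}y^1(p)\chi_D(p)\widehat w(k).$$

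To bound the bias, fix $k$. Let $m_j(p)$ be the average of $y^1\chi_D$ over $p+V_j$, so that $|m_j|=|c_j^1|$ and $m_D=c_D^1$. Let $a_j(p)$ be the probability that $k$ passes test $j$, given that it reaches it. Put $\Pi_j=a_{j+1}\cdots a_D$, with $\Pi_D=1$.

The contribution of $k$ to $\mathbb ET_0$ is $\mathbb E_p[\Pi_0m_0w]$. The function $\Pi_{j-1}w$ is constant on cosets of $V_j$, so $\mathbb E_p[\Pi_{j-1}m_{j-1}w]=\mathbb E_p[\Pi_{j-1}m_jw]$. Telescoping gives

$$\mathbb E_p[m_Dw]-\mathbb E_p[\Pi_0m_0w]=\sum_{j=1}^D\mathbb E_p[(\Pi_j-\Pi_{j-1})m_jw].$$

The weights $\Pi_j-\Pi_{j-1}=\Pi_j(1-a_j)$ are nonnegative and sum to at most one. Moreover, $1-a_j\le\delta/D$ whenever $|m_j|\ge3\delta/2$. So the right side has absolute value at most $3\delta\,\mathbb E_p|w|$. Summing over $k$ gives $|\mathbb ET_0-U|\le3\delta$.

To enforce the budget, stop and output zero if any prefix retains more than $4/\delta^2$ extensions. By (16), this requires an estimate that errs by more than $\delta/2$, an event of probability at most $\delta Q^{-D}$. Since $|T_0|\le Q^D$, the mean changes by at most $\delta$.

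The modified procedure has bias at most $\varepsilon/2$. Its output is bounded by $(4/\delta^2)^D$, and it reads at most $(Ds+3)(4/\delta^2)^D$ labels. Averaging $O_{D,\varepsilon}(1)$ independent copies, run in parallel, proves the upper bound.

**Lower bound.** Draw $k\in\mathbb F^D$ and $\theta\in\{\pm1\}$ uniformly. Let $s_1$ and $s_2$ assign independent uniform signs to the cosets of $V_D$. Define

$$s_3(p+k_De)=\theta s_1(p)s_2(p),\qquad y^a=\chi_Ds_a .$$

Then $c_D^a(\cdot\,;k)=s_a$. By (16), the coefficients for every other $k'$ vanish. Hence $U=\theta$.

It suffices to consider a deterministic $D$-round procedure with budget $B\le\sqrt Q/(2D)$. For a set $S$ of at most $B$ queried points, pooled across the tables, define sets $F_l(S)\subseteq\mathbb F$ as follows.

- For $l<D$, $F_l(S)$ contains the slopes $(v_{l+1}-v'_{l+1})/(u_{l+1}-u'_{l+1})$ over pairs $p,p'\in S$ with nonzero denominator.
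- $F_D(S)$ contains all differences $z-z'$ over $p,p'\in S$.

Each set has at most $B^2$ elements. Call $k$ *$j$-generic for $S$* if $k_l\notin F_l(S)$ for all $l\ge j$.

Suppose $k$ is $j$-generic for $S$. Two points of $S$ in the same coset of $V_D$ then lie in the same coset of $V_j$. Also, each queried value of $s_3$ involves a value of $s_1$ on a coset that $S$ does not meet. Finally, $\chi_D/\chi_j$ is constant on cosets of $V_j$. It follows that the answers on $S$ are distributed as $\chi_j$ times independent uniform signs, one for each table and coset of $V_j$. This law depends only on $k_1,\dots,k_j$.

Let $S_j$ be the set queried in the first $j$ rounds. Let $\mathcal E_j$ be the event that $k$ is $j$-generic for $S_j$, with $\mathcal E_0$ the sure event. The transcript of $j$ rounds determines $S_j$ and, if $j<D$, also $S_{j+1}$. Its likelihood is the probability of the recorded answers on $S_j$.

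Condition on that transcript, on $k_1,\dots,k_j$ and on $\mathcal E_j$. The likelihood is constant in the remaining parameters. So $\theta$ and the $k_l$ with $l>j$ are independent and uniform on $\{\pm1\}$ and $\mathbb F\setminus F_l(S_j)$, respectively. A union bound gives

$$\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le\frac{DB^2}{Q-B^2},\qquad\text{so}\qquad\mathbb P(\mathcal E_D^c)\le\frac{D^2B^2}{Q-B^2}\le\frac13 .$$

Given $\mathcal E_D$ and the whole transcript, $\theta$ is still uniform. Therefore $\mathbb E(T-U)^2\ge2/3$, and accuracy $1/2$ is impossible. Since $\sqrt Q=(n/3)^{1/(4D+2)}$, the proof is complete. ∎
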